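# The large-image convergence rate of the symmetric ADMM with indefinite proximal regularization for total variation denoising

Claude

*Autonomous unpublished manuscript*

**Abstract**

The symmetric ADMM with indefinite proximal regularization (IPS-ADMM) has a worst-case $\mathcal O(1/t)$ ergodic rate. We ask how fast it converges on its own test problem, total variation denoising. We take the anisotropic model, Gaussian white noise, fixed parameters and the standard starting point. Let $\mathcal E_d(t)$ be the mean squared distance per pixel from the $t$th iterate to the minimizer, in the limit of a large $d$-dimensional grid. For $d=1$ we prove
$$\log \mathcal E_1(t)\sim-\tfrac32\big(4\pi^2\kappa^2(r+s)\beta\,t\big)^{1/3},$$
where $r,s$ are the dual step sizes, $\beta$ is the penalty, and $e^{-\kappa}$ is the top eigenvalue of an explicit integral operator. The proximal terms do not enter this formula. For $d=2$ we prove $\mathcal E_2(t)=\exp(-\Theta(t^{1/3}))$ for every positive noise level and regularization weight. For $d\ge3$ and sufficiently weak noise we prove $\mathcal E_d(t)\ge ct^{-d}$.

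**MSC:** 90C25; 94A08; 82B44

**Keywords:** symmetric ADMM; indefinite proximal regularization; average-case convergence rate; random field Ising model

## 1 Introduction

Let $\Lambda=\{1,\dots,N\}^d$, let $D$ be the discrete gradient on $\Lambda$, and let $\eta>0$. Anisotropic total variation (TV) denoising of $b\in\mathbb R^\Lambda$ is the two-block program
$$\min\{\eta\|x\|_1+\tfrac12\|y-b\|^2\mid x-Dy=0\}.\tag{1}$$
Its augmented Lagrangian $\mathcal L_\beta$ is the objective plus $-\langle\lambda,x-Dy\rangle+\frac\beta2\|x-Dy\|^2$. The IPS-ADMM of Sun, Tian and Sun [1] reads
$$\begin{cases}
x^{k}=\operatorname{argmin}_x\{\mathcal L_\beta(x,y^{k-1},\lambda^{k-1})+\frac{\tau_1}2\|x-x^{k-1}\|^2\},\\
\lambda^{k-\frac12}=\lambda^{k-1}-r\beta(x^k-Dy^{k-1}),\\
y^{k}=\operatorname{argmin}_y\{\mathcal L_\beta(x^k,y,\lambda^{k-\frac12})+\frac12\|y-y^{k-1}\|_G^2\},\\
\lambda^{k}=\lambda^{k-\frac12}-s\beta(x^k-Dy^{k}),
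\end{cases}\tag{2}$$
where $G=\tau I-\beta D^\top D$ may be indefinite. It builds on the symmetric ADMM of [2].

In [1] the method is shown to have an $\mathcal O(1/t)$ ergodic rate and is tested on noisy one-dimensional signals. The iteration counts in [1, Table 1] show no growth with $N$, although the condition number of $DD^\top$ is of order $N^2$. This suggests a question. *What is the convergence rate when $N\to\infty$, and how does it depend on the proximal term?*

The available theory does not answer it. Worst-case bounds that are uniform in $N$, such as those of [1, 3] and the accelerated $\mathcal O(1/t^2)$ bound of [4], are polynomial. Error bounds give linear convergence of indefinite proximal ADMM [5], and local linear rates for TV problems are obtained in [6–8], but these rates depend on the instance. The closest of these works is that of Ye *et al.* [7], who describe a local rate for graph TV in terms of the active set.

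We take $b_v=u(v/N)+\sigma\xi_v$, where $u$ is Riemann integrable on $[0,1]^d$, $\sigma>0$, and the $\xi_v$ are independent standard Gaussians. The weight $\eta$ and the parameters of (2), which satisfy (4) below, do not depend on $N$. As in [1], the starting point is $(x^0,y^0,\lambda^0)=(0,b,0)$. With $y^*$ the minimizer, we show that
$$\mathcal E_d(t)=\lim_{N\to\infty}N^{-d}\,\mathbb E\|y^t-y^*\|^2$$
exists and does not depend on $u$.

Let $g$ be the $N(0,\sigma^2)$ density, and let $\mathcal K_\eta$ be the operator on $L^2[-\eta,\eta]$ with kernel $g(z-z')$. Put
$$\kappa=\kappa(\eta)=-\log\|\mathcal K_\eta\|>0,\qquad h=(r+s)\beta.$$
Theorems 3.2–3.4 give the following answer.

- If $d=1$, then for all $\eta,\sigma>0$,
$$\lim_{t\to\infty}t^{-1/3}\log\mathcal E_1(t)=-\tfrac32(4\pi^2\kappa^2h)^{1/3}.\tag{3}$$
- If $d=2$, then for all $\eta,\sigma>0$ and all large $t$, $\ e^{-Ct^{1/3}}\le\mathcal E_2(t)\le e^{-ct^{1/3}}$.
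- If $d\ge3$ and $\sigma/\eta$ is small enough, then $\mathcal E_d(t)\ge ct^{-d}$.

To our knowledge, no such asymptotics were known for an ADMM-type method. The exponent $1/3$ comes from rare flat pieces of $y^*$. In one dimension, a piece of length $\ell$ has probability about $e^{-\kappa\ell}$, and the squared error on it decays like $e^{-2\pi^2ht/\ell^2}$. This balance is familiar for linear diffusion in random media, from Donsker and Varadhan [9] and Kirsch and Müller [10]. Here it must be established for a nonlinear iteration with a prescribed start and a changing active set.

The dependence on $d$ comes from the known correspondence between level sets of TV minimizers and Ising ground states [11, 12], together with theorems on the random field Ising model [13–16].

Section 2 studies the flat pieces of the minimizer. Section 3 proves the convergence rates, Section 4 translates them into iteration counts, and Section 5 concludes.

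## 2 Preliminaries

From now on $\Lambda$ may be any finite subset of $\mathbb Z^d$, with $n$ vertices and nearest-neighbor edge set $E$. Thus $\|D\|^2\le4d$. The vector $f_A$ equals $f$ on $A$ and zero elsewhere, and $B_j(v)$ is the $\ell^\infty$ ball of radius $j$. Positive constants $c,C$ depend only on $d,\eta,\sigma$ and the parameters of (2), unless further dependence is indicated. The function $\kappa(\cdot)$ is continuous, as one sees by rescaling its kernel to $[-1,1]$.

We assume the parameter conditions of [1], made uniform in $N$:
$$\begin{gathered}|r|<1,\quad s>0,\quad r+s>0,\quad |r|<1+s-s^2,\\ \beta,\tau_1>0,\qquad \tau>4d\beta\,c(r,s).\end{gathered}\tag{4}$$
The threshold in [1, (8)] can be rewritten as
$$c(r,s)=\begin{cases}r+\dfrac{(1-r)^2}{2-r-s},&s<1,\\[2mm] 1-\dfrac{(1-r)^2}{5-3r}\Big(1-\dfrac{(1-s)^2}{(1+r)C_0}\Big),&s\ge1.\end{cases}$$
Here $C_0\in(0,2-r-s)$ is arbitrary if $s=1$. If $s>1$, it equals $(s^2-4s+5)/3$, $(1-s)^2$ or $s(s-1)(2-s)/(1+r)$ according as $r=0$, $r>0$ or $r<0$, and it lies in the same interval. One has $\max\{r,0\}<c(r,s)<1$; see [1, Lemmas 3.4–3.8]. The positive definite case $\tau>4d\beta$ is included.

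The solution of (1) is characterized by
$$x^*=Dy^*,\qquad y^*+D^\top\lambda^*=b,\qquad\lambda^*\in\eta\,\partial\|x^*\|_1.\tag{5}$$
In particular $|y_v^*-b_v|\le2d\eta$. The set of multipliers is
$$\mathcal M=\{\lambda:\|\lambda\|_\infty\le\eta,\ D^\top\lambda=b-y^*\},$$
because every such $\lambda$ satisfies $\langle\lambda,x^*\rangle=\langle\lambda^*,x^*\rangle$. Let $J_\delta=\{e:|x_e^*|\ge\delta\}$. We call the components of $(\Lambda,E\setminus J_\delta)$ the *$\delta$-plateaus*.

Part (i) of the first lemma is a Hoffman bound [17], proved by the usual decomposition of flows.

**Lemma 2.1** *Suppose that every $\delta$-plateau has at most $M$ vertices.*

*(i) If $\|p\|_\infty\le\eta$ and $\lambda^*\in\mathcal M$ is nearest to $p$, then $f=p-\lambda^*$ satisfies*
$$\|f\|\le CM(\|D^\top f\|+\|f_{J_\delta}\|).$$

*(ii) If $\Lambda$ is an interval of $\mathbb Z$, then every $f\in\mathbb R^E$ satisfies*
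$$\|f\|\le(M/\pi+1)\|D^\top f\|+2\sqrt M\|f_{J_\delta}\|.$$

*Proof* (i) The flow $f$ has no directed cycle. Otherwise a small circulation would move $\lambda^*$ toward $p$ within $\mathcal M$. Hence $f'=f-f_{J_\delta}$ decomposes into paths from its sources to its sinks. On a plateau $P$ this gives
$$|f'_e|\le\|(D^\top f')_P\|_1\le\sqrt M\|(D^\top f')_P\|.$$
As $P$ has at most $dM$ edges, $\|f'\|\le\sqrt d\,M\|D^\top f'\|$, which implies (i).

(ii) Extend $f$ by zero to the two edges leaving $\Lambda$. Let $f'$ interpolate linearly the values of $f$ on these edges and on $J_\delta$. Then $\|f'\|\le2\sqrt M\|f_{J_\delta}\|$. On a plateau with $m$ vertices, $f-f'$ vanishes at both ends, and $D^\top(f-f')$ is $D^\top f$ minus its mean. The lowest Dirichlet eigenvalue is $4\sin^2(\pi/2m)\ge(M/\pi+1)^{-2}$, and (ii) follows. □

**Lemma 2.2** *Let $d=1$ and $\epsilon>0$. There is $\delta\in(0,1]$ with the following property. An interval of $m$ vertices carrying independent $N(0,\sigma^2)$ data lies in one $\delta$-plateau with probability at most $C_\epsilon e^{-(\kappa-\epsilon)m}$, whatever the remaining data are.*

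*Proof* Let $\delta=j^{-3}$ and $\eta'=\eta+3/j$, and suppose that $1,\dots,j$ lie in one $\delta$-plateau. Round $y_1^*$ to $a\in j^{-2}\mathbb Z$ and $-\lambda_0^*$ to $z_0\in j^{-1}\mathbb Z$, where $\lambda^*=0$ on absent edges. Since $b_v=y_v^*+\lambda^*_{v-1}-\lambda^*_v$, the walk
$$z_i=z_0+\sum_{v=1}^i(b_v-a),\qquad 0\le i\le j,$$
stays in $[-\eta',\eta']$. For fixed $(a,z_0)$, its density on this event is at most
$$e^{(2\eta'|a|-ja^2/2)/\sigma^2}\prod_{i=1}^j g(z_i-z_{i-1}).$$
Integrate, and sum over $(a,z_0)$. Some such walk exists with probability at most $Cj^3e^{-\kappa(\eta')j}$, which is below $e^{-(\kappa-\epsilon)j}$ for a large fixed $j$. This event depends only on $b_1,\dots,b_j$, so we can multiply the bounds for $\lfloor m/j\rfloor$ disjoint blocks. □

In higher dimensions we use level sets. Let $e(T,T')$ count the edges between $T$ and $T'$. Call $A\subset\Lambda$ *$a$-high* if every nonempty $T\subset A$ satisfies
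$$\sum_{v\in T}(b_v-a)>\eta\big(e(T,\Lambda\setminus A)-e(T,A\setminus T)\big).\tag{6}$$
Then $y^*>a$ on $A$. Otherwise, summing (5) over $T=\{v\in A:y_v^*\le a\}$ would contradict (6). Being high depends only on $b_A$ and persists when $b_A$ increases. Define *$a$-low* sets with $a-b_v$ in place of $b_v-a$. On such sets $y^*<a$.

For independent $N(0,\sigma^2)$ data on a finite domain, let $\varsigma^\pm$ minimize
$$-\eta\sum_{v\sim v'}\varsigma_v\varsigma_{v'}-\sum_v(b_v-a)\varsigma_v$$
over spins $\varsigma_v\in\{-1,1\}$, with all spins outside the domain equal to $\pm1$. These ground states are almost surely unique. We use two published results.

**(F1)** [14, Theorem 1.1]; see also [13]. If $d=2$ and the domain is the $\ell^1$ ball of radius $j$ about $v$, then $\mathbb P(\varsigma_v^+\ne\varsigma_v^-)\le Ce^{-cj}$, uniformly in $a$.

**(F2)** [15], [16, Theorem 1.1]. If $d\ge3$, $a=0$ and $\sigma/\eta$ is below a constant depending on $d$, then $\mathbb P(\varsigma_v^+=1)\ge3/4$ for every cube centered at $v$. Since $\varsigma^+$ decreases as the domain grows, this holds for every finite domain containing $v$.

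**Lemma 2.3** *Let $d=2$, and let $\Lambda$ be a square, possibly with a horizontal segment removed. Let the data be independent and $N(0,\sigma^2)$, except that the neighbors of the segment have a common law whose support is unbounded above and below. There are $\delta\in(0,1]$, $c$ and $C$, depending only on $\eta,\sigma$ and this law, such that the $\delta$-plateau of any given vertex has at least $m$ vertices with probability at most $Ce^{-cm}$.*

*Proof* Let $L$ be large and $\epsilon=L^{-3}$. Given a level $a$, call $v$ *decided* if it lies in an $(a+\epsilon)$-high or an $(a-\epsilon)$-low subset of $B_{\sqrt L}(v)\cap\Lambda$. A decided vertex has $|y_v^*-a|>\epsilon$.

The vertices with fewer than four neighbors lie on at most seven horizontal or vertical lines. In a ball avoiding these lines, $\{\varsigma^-=1\}$ is $a$-high, because (6) says that flipping $T$ raises the energy. Likewise $\{\varsigma^+=-1\}$ is $a$-low. Shifting the data in the ball by $\pm\epsilon$ changes their law by at most $C\epsilon\sqrt L$ in total variation. The two ways of being decided are disjoint. Hence (F1) shows that a vertex at distance $i$ from the lines is undecided with probability at most
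$$C\big(e^{-c\min\{i,\sqrt L\}}+L^{-5/2}\big).$$

Fix $o\in\mathbb Z^2$ and consider the rings $\{v\in\Lambda:\|v-o\|_\infty=j\}$ with $L<j\le2L$. Discard the $\mathcal O(\sqrt L)$ rings having a side within $\sqrt L$ of a parallel line. A remaining ring has at most $C$ vertices at each distance $i\le\sqrt L$ from the lines. Let $F$ consist of those within distance $i_0$. For large constants $i_0,C'$, with probability at least $1/2$ the rest of the ring is decided and $|b_v|\le C'$ on $F$.

Now resample $b_F$ independently. With conditional probability bounded below, each $b_v$, $v\in F$, moves by more than $8\eta+1$, upward if the old solution has $y_v^*\ge a$ and downward otherwise. This preserves all $(a+\epsilon)$-high and $(a-\epsilon)$-low sets. It also makes each vertex of $F$ such a set by itself. So the whole ring is decided with probability bounded below, uniformly in $a$ and in large $L$.

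There are $c\sqrt L$ remaining rings at mutual distance greater than $2\sqrt L$, and their events are independent. Call $o$ *good* if $|b_v|\le L/2$ on $B_{2L}(o)\cap\Lambda$ and, for every $a\in\epsilon\mathbb Z\cap[-L,L]$, some ring is wholly decided. This event depends only on the data in $B_{3L}(o)$. By a union bound, its probability tends to one uniformly as $L\to\infty$.

Put $\delta=\epsilon/(2(4L+1)^2)$. If $o$ is good, no $\delta$-plateau joins $B_L(o)$ to the complement of $B_{2L}(o)$. Indeed, it would contain a simple path in $B_{2L}(o)$ that meets every ring and on which $y^*$ stays within $\epsilon$ of one level $a$.

Tile the plane by the squares $o+[0,L)^2$, $o\in L\mathbb Z^2$. A plateau with $m>(4L+1)^2$ vertices meets a connected set of at least $m/L^2$ tiles, none of them good. There are at most $C^j$ connected sets of $j$ tiles containing a given tile, with $C$ absolute. Each contains at least $j/49$ tiles with independent events. Fixing $L$ large completes the proof. □

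## 3 Algorithm and convergence results

We first rewrite the iteration and prove deterministic estimates. For any sequence $w^k=(x^k,y^k,\lambda^k)$, put $\Delta w^k=w^k-w^{k-1}$ and
$$\begin{aligned}\rho^k&=x^k-Dy^k,& p^k&=\lambda^{k-1}-\beta(x^k-Dy^{k-1})-\tau_1\Delta x^k,\\ \nu^k&=\lambda^k+r\beta Dy^k,& q^k&=\lambda^{k-1}-(1+r)\beta(x^k-Dy^{k-1}).\end{aligned}$$
Also put $R_k(w)=\|\rho^k\|^2+\|\Delta x^k\|^2+\|\Delta y^k\|^2$. The optimality conditions of (2) give the following form.

**Algorithm 3.1** (The IPS-ADMM for problem (1))

Step 0. Choose parameters satisfying (4), and set $w^0=(0,b,0)$.

Step 1. For $k\ge1$, determine $w^k$ from $p^k\in\eta\,\partial\|x^k\|_1$ and
$$y^k+\tau\Delta y^k+D^\top q^k=b,\qquad\Delta\nu^k=-h\rho^k.\tag{7}$$

**Remark 3.1** Each step consists of soft thresholding and local linear operations. The $k$th iterate at a vertex or edge is therefore an odd Lipschitz function of the data. It depends only on the graph and the data within distance $k+1$. Adding a constant to $b$ adds it to $y^k$ and leaves $x^k,\lambda^k$ unchanged.

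The next lemma follows the computation in [1, Section 3], but retains several terms that are discarded there.

**Lemma 3.1** *There is a quadratic form $\Theta_k$ in $(x^k,y^k,y^{k-1})$ with*
$$c(\|x^k\|^2+\|y^k\|^2)\le\Theta_k\le C(\|x^k\|^2+\|y^k\|^2+\|y^{k-1}\|^2)$$
*such that $\Phi_k(w)=h^{-1}\|\nu^k\|^2+\Theta_k$ has the following property. If a sequence satisfies (7) with a fixed vector $f$ in place of $b$, then for $k\ge2$,*
$$\Phi_{k-1}-\Phi_k\ge2\langle p^k,x^k\rangle+2\langle y^k-f,y^k\rangle+cR_k(w).$$

*Proof* Choose $\alpha\in(c(r,s),1)$ with $\tau>4d\alpha\beta$. Set $G_0=\tau I-\alpha\beta D^\top D\succeq cI$, $z=D\Delta y^k$ and
$$H_k=h^{-1}\|\nu^k\|^2+\tau_1\|x^k\|^2+\tau\|y^k\|^2-r\beta\|Dy^k\|^2.$$
Expanding the squares and using (7), we get
$$\begin{aligned}H_{k-1}-H_k={}&2\langle p^k,x^k\rangle+2\langle y^k-f,y^k\rangle+\tau_1\|\Delta x^k\|^2+\|\Delta y^k\|_{G_0}^2+\beta Q,\\ Q={}&(2-r-s)\|\rho^k\|^2+2(1-r)\langle\rho^k,z\rangle+(\alpha-r)\|z\|^2.\end{aligned}$$
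If $s<1$, then $Q$ is positive definite, and we take $\Phi_k=H_k$.

Let $s\ge1$. Subtracting consecutive instances of (7) gives
$$\Delta y^k+G(\Delta y^k-\Delta y^{k-1})=\beta D^\top\big((1+r)\rho^k-(1-s)\rho^{k-1}+rz\big).$$
Take the inner product with $\Delta y^k$, and write $G=G_0-(1-\alpha)\beta D^\top D$. With $G_1=G_0+(1-\alpha)\beta D^\top D$, the Cauchy–Schwarz inequality yields
$$\begin{aligned}(1+r)\beta\langle\rho^k,z\rangle\ge{}&(1-s)\beta\langle\rho^{k-1},z\rangle-(r+2-2\alpha)\beta\|z\|^2\\&+\tfrac12\big(\|\Delta y^k\|_{G_1}^2-\|\Delta y^{k-1}\|_{G_1}^2\big).\end{aligned}$$
Insert this into $Q$ and put $\omega=(1-r)/(1+r)$. The cross term becomes $2\omega(1-s)\langle\rho^{k-1},z\rangle$, and the coefficient of $\|z\|^2$ becomes
$$\frac{(1-r)^2-(1-\alpha)(5-3r)}{1+r}>\frac{\omega^2(1-s)^2}{C_0}.$$
These two terms sum to at least $-C_0\|\rho^{k-1}\|^2$. Since $C_0<2-r-s$, we can take
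$$\Phi_k=H_k+\omega\|\Delta y^k\|_{G_1}^2+\beta C_0\|\rho^k\|^2.$$
In both cases the bounds on $\Theta_k$ follow from $\alpha>r$. □

Now let $w^k$ be generated by Algorithm 3.1. Hats denote the quantities belonging to the sequence $\hat w^k=w^k-(x^*,y^*,\lambda^*)$, so that $\hat p^k=p^k-\lambda^*$. By monotonicity, $\hat p_e^k\hat x_e^k\ge0$ on every edge. Apply Lemma 3.1 to $\hat w$, and also to the difference of two runs with data $b$ and $\tilde b$. For $k\ge1$ this gives
$$\|\hat w^k\|^2+\sum_{j=1}^k\|\hat y^j\|^2\le C(n+\|b\|^2),\qquad\|w^k-\tilde w^k\|^2\le Ck\|b-\tilde b\|^2.\tag{8}$$

We also apply the lemma to the increments, an idea from [18]. Set
$$U_k=\Phi_k(\Delta w),\qquad R_k'=\|\Delta y^k\|^2+R_k(\Delta w).$$
For $k\ge3$ we have $U_{k-1}-U_k\ge cR_k'$ and $cR_k(w)\le U_k\le C(R_k(w)+R_k')$. Given $K\ge1$, define $V_k$ and $S_k\ge0$ by
$$V_k=\min_{\lambda^*\in\mathcal M}\Phi_k(\hat w)+K^2U_k,\qquad 2S_k^2=V_{k-1}-V_k.$$
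Then $V_2\le CK^2(n+\|b\|^2)$. With the $\lambda^*$ that is optimal at time $k-1$,
$$S_k^2\ge\|\hat y^k\|^2+\langle\hat p^k,\hat x^k\rangle+cU_k+cK^2R_k'.\tag{9}$$

**Lemma 3.2** *For $k\ge3$, with $C$ independent of $K$ and $\delta$,*
$$\|\hat\nu^k-\hat p^k\|+\|p^k-q^k\|\le CS_k,\qquad\|D^\top\hat q^k+\hat y^k\|\le CS_k/K,\tag{10}$$
$$\|\hat p^k_{J_\delta}\|\le CS_k/\delta,\qquad\|\hat q^k_{J_\delta}\|\le C(\delta^{-1}+K^{-1})S_k,\tag{11}$$
$$hV_k\le\min_{\lambda^*\in\mathcal M}\|\hat\nu^k\|^2+CK^2S_k^2.\tag{12}$$

*Proof* The vectors $\lambda^k-p^k$ and $q^k-p^k$ are fixed linear combinations of $\rho^k$, $D\Delta y^k$ and $\Delta x^k$. Also $\hat x^k=\rho^k+D\hat y^k$. Thus (7) and (9) give (10), (12) and $\|\hat x^k\|+\|\hat x^{k-1}\|\le CS_k$.

On $J_\delta$, $\hat p_e^j\ne0$ forces $|\hat x_e^j|\ge\delta$. Hence $|\hat p_e^j|\le2\eta|\hat x_e^j|/\delta$, and $\|\hat p^j_{J_\delta}\|\le CS_k/\delta$ for $j=k-1,k$.

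Finally, $D\Delta y^k$, $\Delta x^k=\Delta\rho^k+D\Delta y^k$ and $\Delta(\lambda^k-p^k)$ have norm at most $C\sqrt{R_k'}\le CS_k/K$. By (7), so does $h\rho^k+\Delta p^k$. Up to an error of this size, $q^k-p^k$ is therefore a multiple of $\hat p^k-\hat p^{k-1}$. This proves (11). □

**Theorem 3.1** *Suppose that all $\delta$-plateaus have at most $M$ vertices. For $k\ge2$,*
$$\|\hat x^k\|^2+\|\hat y^k\|^2\le C_\delta(n+\|b\|^2)e^{-c_\delta k/M^2}.$$
*If $\Lambda$ is an interval of $\mathbb Z$, then also*
$$\|\hat y^k\|^2\le C_\delta M(n+\|b\|^2)\exp\big(-(2\pi^2h-C_\delta M^{-1/2})k/M^2\big).$$

*Proof* Take $K=1$ and apply Lemma 2.1(i) to $p^k$. Lemma 3.2 gives $V_k\le C_\delta M^2S_k^2$. On an interval, take $K=\sqrt M$ and apply Lemma 2.1(ii) to $\hat q^k$. This gives $\sqrt{hV_k}\le(M/\pi+C_\delta\sqrt M)S_k$. In each case, iterate $V_{k-1}=V_k+2S_k^2$. □

By Remark 3.1 the algorithm is also defined on all of $\mathbb Z^d$. Let $Y^k$ be its $y$-iterate for the data $\sigma\xi$.

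**Lemma 3.3** *The means $\bar Y_0^m=m^{-1}\sum_{k=1}^mY_0^k$ converge in $L^2$ to some $Y_0^*$. For every Riemann integrable $u$, the limit $\mathcal E_d(t)$ exists and equals $\mathbb E|Y_0^t-Y_0^*|^2$.*

*Proof* On $\{1,\dots,N\}^d$, (8) gives $N^{-d}\mathbb E\|\bar y^m-y^*\|^2\le C_u/m$. The difference $y_v^t-\bar y_v^m$ is a local Lipschitz function of the data and is unchanged by adding constants. The squared oscillation of $u(\cdot/N)$ over a fixed neighborhood of $v$ tends to zero on average over $v$. Hence
$$N^{-d}\,\mathbb E\|y^t-\bar y^m\|^2\to\mathbb E|Y_0^t-\bar Y_0^m|^2.$$
The same argument for $\bar y^m-\bar y^{m'}$ shows that $\bar Y_0^m$ is Cauchy. Let $N\to\infty$ and then $m\to\infty$ in the triangle inequality. □

### 3.1 Case $d\le2$: upper bounds

**Theorem 3.2** *Under (4), for all $\eta,\sigma>0$,*
$$\limsup_{t\to\infty}t^{-1/3}\log\mathcal E_1(t)\le-\tfrac32(4\pi^2\kappa^2h)^{1/3},\qquad\mathcal E_2(t)\le Ce^{-ct^{1/3}}.$$

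*Proof* By locality, $|Y_0^{k+1}-Y_0^k|\le\|\hat y^{k+1}\|+\|\hat y^k\|$, where the right side refers to the problem on $B_{k+2}(0)$. By (8), the event $\|b\|_\infty>k$ contributes at most $Ce^{-k}$ to the second moment.

Let $d=1$ and let $\epsilon>0$ be small. Take $\delta$ from Lemma 2.2. Let $M$ be the larger of the maximal $\delta$-plateau size and a large constant. Theorem 3.1 gives
$$\mathbb E|Y_0^{k+1}-Y_0^k|^2\le C_\epsilon k^C\max_{m>0}\exp\Big(-(\kappa-\epsilon)m-\frac{(2\pi^2h-\epsilon)k}{m^2}\Big)+Ce^{-k}.$$
For $A,B>0$ we have $\min_{m>0}(Am+B/m^2)=\frac32(2A^2B)^{1/3}$. Sum the $L^2$ norms over $k\ge t$, use Lemma 3.3, and let $\epsilon\to0$.

For $d=2$, argue in the same way with Lemma 2.3 and the first bound of Theorem 3.1. □

### 3.2 Case $d\le2$: lower bounds

**Theorem 3.3** *Under (4), for all $\eta,\sigma>0$, the limit (3) holds, and $\mathcal E_2(t)\ge e^{-Ct^{1/3}}$ for all large $t$.*

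*Proof* We plant a long plateau and show that the initial transient leaves little energy on it. We then add a slow mode to the data and show that this mode survives until time $t$.

Fix $\eta'\in(0,\eta)$ and $\epsilon\in(0,\frac12)$. A large $K$ and a small $\theta\in(0,(\eta-\eta')/4)$ will be chosen in Step 4. Constants $C_*$ may depend on $K$ and $\eta'$, and $o(\cdot)$ refers to $t\to\infty$. Let
$$\ell=\lfloor(4\pi^2ht/\kappa)^{1/3}\rfloor,\qquad\Lambda=B_{2t^2}(0),\qquad I=\{1,\dots,\ell\}\times\{0\}^{d-1}.$$
Write $E_I$ for the edges inside $I$, $E_\partial$ for the edges leaving it, and $\partial I$ for its outer neighbors.

On vectors supported in $E_I$, the form $\|D^\top f\|^2$ has lowest eigenvalue $\mu=4\sin^2(\pi/2\ell)$, with unit eigenvector $\varphi_j=\sqrt{2/\ell}\sin(\pi j/\ell)$. Its other eigenvalues are at least $3\mu$.

*Step 1: the planted data.* Let $\psi$ be the positive normalized top eigenfunction of $\mathcal K_{\eta'}$. It is even and bounded above and below. Let $(\zeta_e)_{e\in E_I}$ be the stationary Markov chain on $[-\eta',\eta']$ with transition density
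$$e^{\kappa(\eta')}g(z-z')\psi(z')/\psi(z).$$
This chain is reversible, has a spectral gap, and is symmetric under change of sign.

Independently, take independent $N(0,\sigma^2)$ data off $I$, conditioned on $|b_v|\ge K+1+4\eta$ for $v\in\partial I$. Let $\lambda^\circ$ equal $\zeta$ on $E_I$, $\eta\operatorname{sign}(Db_{\partial I})$ on $E_\partial$, and zero elsewhere. On $I$ put $b=D^\top\lambda^\circ$.

By (5), $y^*=0$ on $I$. Off $I$, $y^*$ solves the problem on $\Lambda\setminus I$ with data $b-D^\top\lambda^\circ$, and $|x_e^*|\ge K+1$ on $E_\partial$. The multipliers equal $\lambda^\circ$ on $E_I\cup E_\partial$. On the other edges they range over the multipliers of this outer problem.

The outer data on $\partial I$ are $b_v-\eta\operatorname{sign}b_v$, so Lemmas 2.2 and 2.3 apply. For some $\delta=\delta(K)$, with probability tending to one, $\|b\|_\infty\le t$ and all outer $\delta$-plateaus have at most $M=\log^2t$ vertices. We work on this event. Lemma 2.1(i) for the outer problem, Lemma 3.2 and (9) give
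$$hV_k\le\|\hat\nu^k_{E_I}\|^2+C_*M^2S_k^2,\qquad\|x^k_{E_I}\|_1\le\frac{2S_k^2}{\eta-\eta'}.\tag{13}$$
For the second inequality we used $\hat p_e^k\hat x_e^k\ge(\eta-|\lambda_e^*|)|x_e^k|$ on $E_I$.

*Step 2: for $k_0=\lfloor\sqrt\ell\rfloor$, $V_{k_0}/\ell\to0$ in probability.* Since $\|\hat p^k\|_\infty\le2\eta$, (10) and (13) imply
$$V_k\le C\ell+C_*M^2(V_{k-1}-V_k).$$
As $V_2\le C_*t^C$, it follows that $V_{m_0}\le C\ell$ for $m_0=\lceil\log^6t\rceil$.

Put $m_{i+1}=m_i^{10}$ and fix an integer $J$. For some $i<J$, the number $m=m_i$ satisfies
$$\sum_{m<j\le m^{10}}S_j^2\le C\ell/J.$$
Choose $k$ in this range with $S_k$ smallest, so that $S_k\le C\sqrt\ell\,m^{-5}$. Let $f=\hat p^k_{E_I}$. Then $\|f\|_\infty\le2\eta$, and $\|D^\top f\|\le CS_k$ by Lemma 3.2. On $E_I$ we have $\Delta\hat\nu^j=-h(x^j-D\hat y^j)$. So (13) gives
$$|\langle f,\hat\nu^k-\hat\nu^m\rangle|\le C_*\sum_{m<j\le k}(S_j^2+S_kS_j)\le C_*\ell/J.\tag{14}$$

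Split $E_I$ into consecutive blocks of between $m^4$ and $2m^4$ edges. Let $\Pi$ replace a vector on $E_I$ by its block averages. The Poincaré inequality gives
$$\|f-\Pi f\|\le Cm^4\|D^\top f\|\le C\sqrt\ell/m.$$

We next bound $\Pi\hat\nu^m_{E_I}$ for each deterministic $m=m_i$, under the full law of Step 1. For $e\in E_I$, the variable $\hat\nu_e^m=\nu_e^m-\zeta_e$ has mean zero, by sign symmetry and Remark 3.1. Its second moment is at most $C_*m^d$, by (8) on a box of radius $\mathcal O(m)$. It depends only on $\zeta$ and on the data off $I$ within distance $\mathcal O(m)$ of $e$. The spectral gap therefore bounds the covariance at distance $j$ by $C_*m^d\exp(-(j-Cm)_+/C_*)$. Hence
$$\mathbb E\|\Pi\hat\nu^m_{E_I}\|^2\le C_*\ell\,m^{d+1}/m^4=o(\ell).$$

There are only $J$ candidates for $m$, and $\|f\|+\|\hat\nu^m_{E_I}\|\le C\sqrt\ell$. Thus $\langle f,\hat\nu^m\rangle=o(\ell)$ in probability. By (10) and (14), $\|f\|^2\le C_*\ell/J+o(\ell)$. By (13), the same bound holds for $V_k$. Since $V$ is nonincreasing, $m_J\le k_0$ for large $t$, and $J$ is arbitrary, the claim follows.

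*Step 3: adding the slow mode.* Let $\bar b$ be independent and uniform on $[-1/\ell,1/\ell]$, and set
$$\tilde b=b+\bar b\,\mathbf 1_I+\theta\sqrt\ell\,D^\top\varphi.$$
The new solution is $y^*+\bar b\mathbf 1_I$, and the new multiplier set is $\mathcal M+\theta\sqrt\ell\varphi$. We still have $E_\partial\subset J_K$. The new multipliers are bounded by $(\eta+\eta')/2$ on $E_I$, so (13) remains valid. Since $\|\tilde b-b\|^2\le C/\ell$, (8) shows that the two runs differ by $o(1)$ up to time $k_0$.

From now on all quantities refer to $\tilde b$. Put
$$a_k=\langle\varphi,\hat\nu^k\rangle,\qquad W_k=hV_k-a_k^2\ge0.$$
By Step 2, on an event of probability tending to one,
$$a_{k_0}^2=(\theta^2+o(1))\ell,\qquad W_{k_0}=o(\ell).\tag{15}$$
In particular $|a_k|+S_k\le C\theta\sqrt\ell$ for all $k>k_0$.

*Step 4: the slow mode persists.* Let $k>k_0$ and $f=\hat q^k_{E_I}$. By (10), and (11) with $\delta=K$,
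$$\|D^\top f+\hat y_I^k\|\le CS_k/K,\qquad\|f-\hat\nu^k_{E_I}\|\le CS_k.\tag{16}$$
Write $\epsilon_1$ for a bound of the form $C(K^{-1}+\theta/(\eta-\eta'))+o(1)$, uniform in $k$. Expand $f$ in eigenvectors, and use (13), (16) and $\mu M^2\to0$. This gives $\mu(a_k^2+3W_k)\le\|\hat y^k\|^2+\epsilon_1S_k^2$. By (9),
$$\mu(a_k^2+3W_k)+cU_k\le(1+\epsilon_1)S_k^2.\tag{17}$$

Next, (7), (13) and (16) give
$$\begin{aligned}a_{k-1}-a_k&=h\langle\varphi,x^k\rangle-h\langle D^\top\varphi,\hat y^k\rangle\\&=h\mu a_k+\mathcal O\Big((K^{-1}+\sqrt\mu)\sqrt\mu\,S_k+\frac{S_k^2}{(\eta-\eta')\sqrt\ell}\Big).\end{aligned}$$
Since $\sqrt\mu|a_k|\le CS_k$ and $|a_k|+S_k\le C\theta\sqrt\ell$, we obtain
$$a_{k-1}^2-a_k^2\le2h(\mu a_k^2+\epsilon_1S_k^2).\tag{18}$$

Let $A\ge1$ be a constant, fixed below independently of $K$ and $\theta$. Set
$$F_k=a_k^2-AW_k=(1+A)a_k^2-AhV_k.$$
Choose $K$ and $\theta$ so that $A-(1+A)\epsilon_1\ge(A-\epsilon)(1+\epsilon_1)$ for large $t$. Then (17) and (18) yield
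$$\begin{aligned}F_{k-1}-F_k&\le2h\big[(1+\epsilon)\mu a_k^2-(A-\epsilon)(3\mu W_k+cU_k)\big]\\&\le2h\mu(1+\epsilon)F_k-cAU_k.\end{aligned}$$
By (15), $F_{k_0}\ge1$. Iterate the last inequality, using that $U_k$ is nonincreasing and $t-k_0\ge1/\mu$. The result is
$$a_t^2\ge F_t\ge e^{-2h\mu(1+\epsilon)t}+cAU_t/\mu.\tag{19}$$

All $\delta$-plateaus have at most $\ell$ vertices. So Theorem 3.1 gives $\|\hat x^t\|=o(1)$ and $\|\hat y^{t^2}\|\le e^{-t}$. In particular $\hat p^t=0$ on $E_\partial$. Both $D^\top\hat p^t+\hat y^t$ and $\lambda^t-p^t$ have norm at most $C\sqrt{U_t}$. Therefore
$$\mu a_t^2\le C\big(\|D^\top\hat p^t_{E_I}\|^2+\|\hat y_I^t\|^2+U_t\big)\le C\big(\|\hat y_I^t\|^2+U_t\big).$$
Fix $A$ so large that (19) lets us absorb the term $CU_t$ into the left side. With probability tending to one, we then have
$$\|(y^t-y^{t^2})_I\|^2\ge c\mu\,e^{-2h\mu(1+\epsilon)t}.\tag{20}$$

*Step 5: the cost of planting.* Given the data off $I$, the map $(\bar b,\zeta)\mapsto\tilde b|_I$ is affine with Jacobian $\ell$. The conditional density of $\tilde b|_I$ is thus at most
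$$C_*e^{\kappa(\eta')\ell}\prod_{j=2}^{\ell-1}g(\zeta_{j-1}-\zeta_j),$$
and the entries of $\tilde b|_I$ are bounded.

If $d=1$, then $\tilde b_j=\zeta_{j-1}-\zeta_j+\mathcal O(1/\ell)$ for $1<j<\ell$, and only two outer values are conditioned. So the law of $\tilde b$ has density at most $C_*e^{\kappa(\eta')\ell}$ with respect to white noise. If $d=2$, this density is at most $e^{C_*\ell}$. Under white noise, (20) therefore has probability at least $C_*^{-1}e^{-\kappa(\eta')\ell}$ or $\frac12e^{-C_*\ell}$, respectively.

By locality and Lemma 3.3, the white-noise expectation of the left side of (20) is at most $2\ell(\mathcal E_d(t)+\mathcal E_d(t^2))$. Theorem 3.2 gives $\mathcal E_d(t^2)\le Ce^{-ct^{2/3}}$, which is negligible. This proves the assertion for $d=2$. For $d=1$ it gives
$$-\log\mathcal E_1(t)\le\kappa(\eta')\ell+2\pi^2h(1+\epsilon)t/\ell^2+o(t^{1/3}).$$
Let $\epsilon\to0$ and $\eta'\to\eta$, and combine with Theorem 3.2. □

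### 3.3 Case $d\ge3$

**Theorem 3.4** *Assume (4), let $d\ge3$, and let $\sigma/\eta$ be small enough for (F2). Then $\mathcal E_d(t)\ge ct^{-d}$ for all $t\ge1$.*

*Proof* By Lemma 3.3 we may take $u=0$. Let $\chi_v$ count the neighbors of $v$ outside $\Lambda=\{1,\dots,N\}^d$, and let $y^+$ solve (1) for the data $b+\eta\chi$. The set $\{v\in\Lambda:\varsigma_v^+=1\}$ is $0$-high for these data. So (F2) gives $\mathbb P(y_v^+>0)\ge3/4$.

The solution map is a proximal map, and hence $\|y^+-y^*\|^2\le\eta^2\|\chi\|^2\le CN^{d-1}$. Choose $v$ uniformly in $\Lambda$. By sign symmetry, for each $\epsilon>0$,
$$\liminf_{N\to\infty}\mathbb P(|y_v^*|\le\epsilon)\ge\tfrac12.$$

By Remark 3.1, $y_v^t$ is the mean of at most $(2t+3)^d$ data values plus a function of their deviations from that mean. For Gaussian data the mean is independent of the deviations. So $y_v^t$ has density at most $Ct^{d/2}$. For $\epsilon=ct^{-d/2}$ with $c$ small, $\mathbb P(|y_v^t|\le2\epsilon)\le1/4$. Thus $|y_v^t-y_v^*|\ge\epsilon$ with limiting probability at least $1/4$. □

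## 4 Iteration counts

Let $T_d(\varepsilon)$ be the least $t$ such that $\mathcal E_d(k)\le\varepsilon$ for all $k\ge t$. Inverting the bounds of Section 3 gives the following.

**Corollary 4.1** *Under (4), as $\varepsilon\to0$,*
$$T_1(\varepsilon)\sim\frac{2\log^3(1/\varepsilon)}{27\pi^2\kappa^2(r+s)\beta},\qquad T_2(\varepsilon)=\Theta\big(\log^3(1/\varepsilon)\big).$$
*If $d\ge3$ and $\sigma/\eta$ is small enough, then $T_d(\varepsilon)\ge c\,\varepsilon^{-1/d}$.*

**Remark 4.1** The experiment in [1] compares two values of $\tau$ in one dimension, with the same $r,s,\beta$. By Corollary 4.1, the ratio of the two counts $T_1(\varepsilon)$ tends to one. Indefinite regularization does give an asymptotic gain when $r,s,\tau$ are held fixed. It then enlarges the admissible range of $\beta$ by the factor $1/c(r,s)$, and the infimum of the leading constant in $T_1$ is multiplied by $c(r,s)$.

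These statements take $N\to\infty$ first and then $\varepsilon\to0$. They do not conflict with the savings reported in [1] for $N\le500$ at moderate accuracy.

## 5 Conclusions

For anisotropic TV denoising under Gaussian noise, with fixed parameters and the standard start, the large-image error of the IPS-ADMM is $\exp(-\Theta(t^{1/3}))$ in dimensions one and two. This is faster than every power of $t$, but it rules out a linear rate in mean square that is uniform in the image size. In dimension one the leading constant is explicit and depends on the algorithm only through $(r+s)\beta$. In dimensions three and higher, under weak noise, the error decays at most polynomially.

We have not determined the constant for $d=2$ or the exact order for $d\ge3$, and the proofs do not cover isotropic TV.
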